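\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two Slightly Slower Interceptors Defeat Every Deterministic Nearest-Range Controller for Safe and Secure Target Circumnavigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hostile target may be defended by interceptors that chase the robot sent to observe it. A faster evader that sees the positions of its pursuers is known to escape any finite number of them. This paper shows that the guarantee fails when only the range to the nearest pursuer is measured. We consider a planar unicycle that must circumnavigate a stationary target inside an annulus while avoiding $N$ interceptors, each moving at most $\mu$ times as fast as the robot. We prove that, for an absolute constant $\mu_0<1$, every deterministic controller is captured by some motion of two interceptors with speed ratio $\mu_0$ and unknown initial bearings. This holds from any initial distance, with exact measurements and an unlimited turn rate. Conversely, for $\mu<\sqrt3/2$ and every $N$, we construct a controller that completes the mission under any prescribed turn-rate bound. It requires exact dead reckoning and target range, and an annulus width and initial clearances of order $C^N N!$ times the larger of the turning radius and the safety distance, where $C$ depends on $\mu$. Under the same requirements, every $\mu<1$ is tolerated if there is only one interceptor, or if each has its own labelled range. Thus the critical speed ratio of nearest-range sensing is $1$ for $N=1$ and lies in $[\sqrt3/2,\mu_0]$ for all $N\ge2$. Our $\mu_0$ is very close to one, and the exact ratio for $N\ge2$ remains open.
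\end{abstract}

\section{Introduction}
Robots that monitor a hostile target have to stay far enough away to survive and close enough to keep sensing it. Singh and Jain \cite{singh} call these two requirements \emph{safe} and \emph{secure}. They enforce both for a unicycle by combining a barrier function with a dynamic feedback of the range. In their model the threat is a fixed disc, and a prescribed bound on the turn rate is left for future work. A hostile target, however, may also send out interceptors, and a simple echo sensor then reports only the distance to whichever is closest. This paper asks whether such a sensor, together with a speed advantage, is enough to guarantee safety.

Two lines of work bear on the question. The first is range-based guidance. Circumnavigation and following of one target, stationary or moving, are treated in \cite{shames,matveev11,cao,dong}. Safety constraints are added in \cite{bhati,singh}. The recent multi-robot design \cite{hocbf} measures only the range to the target, but avoids its teammates by using their relative positions and communicated inputs. The distance-based avoidance law of \cite{matveev12} handles moving obstacles under restrictions on their maneuvers and spacing. These results do not cover adversaries that turn abruptly, approach together and mask each other.

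The second line is evasion from many pursuers. Chernous'ko \cite{chern} proved that a faster point can avoid any finite number of slower ones while staying near a prescribed ray. Countably many pursuers are treated in \cite{lions}, and linear dynamics in \cite{ibragimov}. In these results any speed advantage suffices, and the evader observes positions. Range-only information is studied in \cite{bopardikar}, for a pursuer that chases one evader of less than half its speed. It is natural to expect that a faster robot can always make up for missing bearings by maneuvering. We show that this is true against one interceptor and false against two. The contributions and features of the paper are as follows.

\begin{itemize}[leftmargin=*]
\item \emph{Summary of Contributions:} The main result (Theorem~\ref{thm:capture}) gives a speed ratio $\mu_0<1$ at which two interceptors with unknown initial bearings can capture the robot under every deterministic nearest-range controller. No increase in sensing range, accuracy, memory or agility prevents this. Theorem~\ref{thm:safe} supplies the positive side. Given a sufficiently wide annulus, sufficient initial clearance, exact dead reckoning and exact range to a stationary target, a robot with bounded turn rate can circumnavigate safely against any known number of interceptors of speed ratio below $\sqrt3/2$. With labelled ranges it can do so at every ratio below one. The obstruction therefore comes from merging the ranges into one reading, since the loss of bearings alone does not lower the critical ratio.
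\item \emph{Main Features:} (a) The interceptors obey only a speed bound. (b) The controller uses sampled, truncated and noisy interceptor ranges, and no range-rate. (c) The idea of assigning one spatial scale to each pursuer comes from \cite{chern,lions}. The new step in the design is a maneuver that leaves one interceptor permanently behind, although the robot cannot tell which interceptor produced which reading. (d) The impossibility proof works with the set of motions consistent with the readings, as in set-membership estimation \cite{bertsekas}. Its new step is a relay in which one interceptor produces an ambiguous signal while the other repositions unseen.
\end{itemize}

\paragraph*{Preliminaries}
We write $\Sc$ for the unit circle of $\mathbb R^2$, $a\cdot b$ for the inner product, and $u^\perp$ for $u$ rotated by $\pi/2$. A finite set $\cP\subset\Sc$ is \emph{$\delta$-dense} if every unit vector is within Euclidean distance $\delta$ of it. It has \emph{margin} $\beta$ if $\|e_1+e_2\|\ge\beta$ for all $e_1,e_2\in\cP$, so that no two of its points are nearly opposite. For unit vectors, the parallelogram law gives
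\begin{equation}\label{eq:par}
\|e_1\pm e_2\|\ge\beta\ \Longrightarrow\ \|e_1\mp e_2\|\le 2-\beta^2/4 .
\end{equation}
The following elementary fact about paths of bounded curvature (cf.\ \cite{dubins}) is proved in the Appendix.

\begin{lemma}\label{lem:step}
Let $\rho>0$, $U>2\rho$ and $\ell\ge U+14\rho$. From any position and heading, any point at distance $U$ can be reached by a $\mathcal C^1$ path of length exactly $\ell$ and curvature at most $1/\rho$.
\end{lemma}

\section{System Model, Problem Description and Solution Methodology}

\subsection{System Model and Problem Description}
The robot has position $x\in\mathbb R^2$ and heading $\theta$, with
\begin{equation}\label{eq:model}
\dot x=v(t)[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=\omega .
\end{equation}
The only input is $\omega$. The target is stationary. Its range is $r$, and $\vartheta$ is the continuous polar angle of the robot about it. There are $N\ge1$ interceptors, modelled as points $p_1,\dots,p_N$ that may overlap. Put
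\[
D(t)=\min_{j}\|p_j(t)-x(t)\| .
\]

\begin{assumption}\label{as:speed}
The speed $v(t)$ is known and continuous, with $0<v_{\min}\le v(t)\le v_{\max}$. Each $p_j$ is absolutely continuous, with $\|\dot p_j(t)\|\le\mu v(t)$ almost everywhere.
\end{assumption}

We are given radii $0<r_i<d<r_o$, a safety distance $r_s>0$ from the interceptors, and a turn-rate bound $\omega_{\max}$. Let $\rho=v_{\max}/\omega_{\max}$. The room available to the robot is described by a length $H$.

\begin{assumption}\label{as:room}
Both $r(0)$ and $d$ lie in $[r_i+H,\,r_o-H]$, and $D(0)\ge H$. The initial bearings of the target and the interceptors are arbitrary and unknown.
\end{assumption}

The robot measures $r$ exactly. Under \emph{nearest-range sensing} it also measures $D$. Under \emph{labelled sensing} it measures each $\|p_j-x\|$ together with its index $j$. The two models coincide for $N=1$. A \emph{controller} is any deterministic, nonanticipative map from continuous measurement signals to an input $\omega$ that is locally integrable as long as $D>r_s$. It knows $N$, $\mu$ and the mission parameters. It may remember its inputs, and so can integrate \eqref{eq:model} in the frame of its initial pose. This is what we mean by exact dead reckoning.

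\begin{problem}\label{prob}
Find a controller with $|\omega|\le\omega_{\max}$ such that every closed-loop motion allowed by Assumptions~\ref{as:speed} and~\ref{as:room} satisfies $r_i<r(t)<r_o$ and $D(t)>r_s$ for all $t\ge0$, and $\vartheta(t)\to\infty$.
\end{problem}

Call $\mu$ \emph{tolerable} if, for all $r_s$, $\omega_{\max}$ and speed profiles, Problem~\ref{prob} is solvable once $H$ is large enough. The \emph{critical speed ratio} is the supremum of the tolerable values.

\subsection{Solution Methodology}
As in \cite{singh}, we use the arclength $\tau=\int_0^t v$ as time. The robot then has unit speed, and the interceptors have speed at most $\mu$.

The controller is designed for the following \emph{sampled game}, and is transferred to \eqref{eq:model} by Lemma~\ref{lem:step}. At each step $k$ the robot, located at $X_k$, receives a reading $y_k$ and moves by one unit in a direction of its choice. Each interceptor moves by at most $w<1$. Let $D_k$ be the distance to the nearest one. A reading is \emph{accurate up to $R$} if
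\[
|y_k-\min(D_k,R)|\le1 .
\]
Truncating it at $\tilde R\le R$ gives a reading accurate up to $\tilde R$. Under labelled sensing there is one such reading per interceptor. A strategy \emph{guarantees} a property if the property holds for all interceptor motions and all admissible readings.

For the impossibility result we build the range signal first, causally from the robot's heading, so that it tends to zero. We then prove that two admissible interceptor paths produce exactly this signal.

\section{Probing Maneuvers and Controller Design}

\subsection{Construction of the Maneuvers}
Successive readings may come from different interceptors, so their differences need not describe the motion of any one of them. The first lemma extracts information about a single interceptor nevertheless.

\begin{lemma}[Probe]\label{lem:probe}
For every $\chi>0$ there is a closed path $\Pi$ of $T$ unit steps with the following property. Suppose that $D_k\ge T^2$ and $|y_k-D_k|\le1$ while $\Pi$ is executed. Then the readings determine a step $k^*$ of $\Pi$ and a set $E\subset\Sc$ of diameter at most $2w+\chi$ which contains the direction from $X_{k^*}$ to each interceptor nearest at that step.
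\end{lemma}

\begin{proof}
Consider any step $k^*$ and an interceptor nearest at that step, in direction $e$. At any other step $k$, its distance is an upper bound for $D_k$. Since $\|be-z\|\le b-e\cdot z+\|z\|^2/(2b)$ for $b>0$, we obtain
\begin{equation}\label{eq:E}
y_k-y_{k^*}+e\cdot(X_k-X_{k^*})\le w|k-k^*|+3
\end{equation}
for all steps $k$ of $\Pi$. Let $E$ be the set of $e\in\Sc$ satisfying all these inequalities. It remains to choose $\Pi$ and $k^*$.

Fix an integer $m\ge2$, and let $u_i\in\Sc$ have angle $\pi i/m$. We define closed paths $\Pi_i$ of $T_i$ steps, starting from the trivial path with $T_0=0$. The path $\Pi_i$ makes $m+1$ legs of length
\[
\ell_i=m(8T_{i-1}+10)
\]
along $u_i$, executes a copy of $\Pi_{i-1}$ after each of the first $m$ legs, and returns in a straight line. Put $\Pi=\Pi_m$.

In a copy of $\Pi_i$, let $z_0$ be the first reading and $z_s$ the reading at the end of leg $s$. Then $|z_s-z_{s-1}|\le2(\ell_i+T_{i-1})+2\le3\ell_i$. The second differences telescope, so some $s\in\{1,\dots,m\}$ satisfies
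\begin{equation}\label{eq:second}
z_{s-1}-2z_s+z_{s+1}\ge-6\ell_i/m .
\end{equation}
Select the copy of $\Pi_{i-1}$ that follows this leg. Doing so for $i=m,\dots,1$ selects one step $k^*$.

Fix $i$ and its selected $s$. Step $k^*$ occurs at most $T_{i-1}$ steps after the end of leg $s$, so $y_{k^*}\le z_s+2T_{i-1}+2$. For $e_1,e_2\in E$, apply \eqref{eq:E} to $e_1$ at the step of $z_{s+1}$ and to $e_2$ at the step of $z_{s-1}$. These steps are at most $2\ell_i+2T_{i-1}$ apart. Adding the two inequalities and using \eqref{eq:second} gives
\[
\ell_i\,(e_1-e_2)\cdot u_i\le2w\ell_i+8T_{i-1}+10+6\ell_i/m .
\]
By symmetry, $|(e_1-e_2)\cdot u_i|\le2w+7/m$ for every $i$. Hence $\|e_1-e_2\|\le(2w+7/m)/\cos(\pi/2m)$, which is at most $2w+\chi$ for large $m$.
\end{proof}

\begin{lemma}[Leaving one interceptor behind]\label{lem:one}
Suppose that either (a) $w<\sqrt3/2$ and there is any finite, nonzero number of interceptors, or (b) $w<1$ and there is exactly one. There are integers $K,M$, depending only on $w$, with the following property. For every $u\in\Sc$, a strategy using readings accurate up to $K$ guarantees, from $D_0\ge K$, that
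\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the path consists of at most $M$ straight legs;
\item $\|X_k-X_0-ku\|\le K$ for all $k$;
\item some interceptor is at distance at least $6$ at every step.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar w=(1+w)/2$. We take $R$ large in terms of $w$. We choose $K$ last, so large that truncation does not affect the decisions below. The robot moves along $u$ until the first step $k_0$ with $y_{k_0}\le R$. If there is no such step, we are done. Otherwise $R-3\le D_{k_0}\le R+1$.

We first show that, by a step $k_1$ with $k_1-k_0$ bounded, the robot finds an \emph{escape direction} $n$. This means that some interceptor $P$ has been at distance at least $6$ so far, is at bounded distance at step $k_1$, and stays at distance at least $6$ while the robot moves along $n$.

\emph{Case (a).} Execute the probe with $2w+\chi=\sqrt3$. Choose $e_0\in E$ and put $n=-e_0$. Let $P$ be nearest at step $k^*$, at distance $b\ge R-3-2T$ and in direction $e$. From $\|e-e_0\|\le\sqrt3$ we get $e\cdot n\le1/2$. Thus, for $t\ge0$,
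\[
\|tn-be\|^2\ge t^2-tb+b^2\ge\tfrac34\max(t,b)^2 .
\]
After $t$ steps along $n$, the distance to $P$ is therefore at least $(\sqrt3/2-w)b-2T$. This exceeds $6$ for large $R$.

\emph{Case (b).} Take $\chi=1-w$. A \emph{block} consists of the probe followed by $S$ steps along $u$, where $S/(S+T)\ge\bar w$. Call an interceptor path \emph{consistent} if it obeys the speed bound and matches all readings since $k_0$ within $1$. The robot repeats blocks. It stops after the first block for which some $n\in\Sc$ satisfies $n\cdot q\le0$ for the current relative position $q$ of every consistent path.

Put $c=(1-w)/10$. We claim that, if the robot does not stop at the end of a block, $t$ steps after $k_0$, then
\begin{equation}\label{eq:block}
t\le2(R+1)/(1-w),\qquad D_{k_0+t}\ge cR .
\end{equation}
By induction on the blocks, all consistent paths have stayed at distance at least $cR/2$, if $R$ is large. In each block, Lemma~\ref{lem:probe} applies to all of them with the same $k^*$ and $E$. Their directions at $k^*$ thus differ by at most $1+w<2$, and they change by $O(1/R)$ during the block. Interpolating linearly between steps, we conclude that two consistent paths never have opposite directions.

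Since the robot does not stop, the origin is in the convex hull of the current relative positions. By Carath\'eodory's theorem it is in a triangle spanned by three of them. Trace these three paths backward. The origin never lies on an edge, because that would require opposite directions. Hence it is in the triangle at step $k_0$ as well.

The $u$-coordinate of each relative position has decreased by at least $(\bar w-w)t=(1-w)t/2$. One of the three has a nonnegative final $u$-coordinate, which gives the first bound in \eqref{eq:block}. One has a nonpositive initial $u$-coordinate, so $D_{k_0+t}\ge(1-w)t/2-2$. Also $D_{k_0+t}\ge R-3-2t$. Using the former for $t\ge R/4$ and the latter otherwise proves \eqref{eq:block}.

The robot therefore stops after a bounded number of steps, with the distance at least $cR/2$ throughout. Let $b$ be the final distance. After $t$ further steps along $n$, the distance is at least $\sqrt{t^2+b^2}-wt\ge b\sqrt{1-w^2}\ge6$.

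\emph{Returning to the direction $u$.} Let $O=X_{k_1}$, and let $R_1$ be the bound on the distance to $P$ at step $k_1$. Move along $n$ for $t_0=\lceil2(R_1+6)/(1-w)\rceil$ steps. Then follow a polygonal version of the classical logarithmic spiral. Put $\alpha=\arccos\bar w$. At a vertex $Y$, if $u$ makes an angle at most $\alpha$ with $Y-O$, continue along $u$ forever. Otherwise take a leg of length $\lceil\|Y-O\|\rceil$ at angle $\alpha$ counterclockwise from $Y-O$.

Each such finite leg advances the polar angle about $O$ by an amount in $[\alpha/2,\alpha]$, and at most triples the radius. So the final leg begins after a bounded number of steps, which gives (i) and (ii). Along every leg, $\|X-O\|$ grows at rate at least $\bar w$. For $t\ge t_0$, the distance to $P$ at step $k_1+t$ is thus at least $(\bar w-w)t-R_1\ge6$. This proves (iii).
\end{proof}

\subsection{Controller Design}
We now apply Lemma~\ref{lem:one} at $N$ nested scales.

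\begin{lemma}\label{lem:many}
Let $w<\sqrt3/2$ under nearest-range sensing, or $w<1$ under labelled sensing. There are integers $R_N$ with $6\le R_N\le6C_1^NN!$, where $C_1$ depends only on $w$, and strategies $\mathcal S_N(u)$, $u\in\Sc$, using readings accurate up to $R_N$. Against $N$ interceptors and from $D_0\ge R_N$, the strategy $\mathcal S_N(u)$ guarantees
\begin{equation}\label{eq:SN}
D_k\ge6,\quad \|X_k-X_0-ku\|\le R_N\quad\text{for all }k .
\end{equation}
\end{lemma}

\begin{proof}
For $N=0$, move straight and take $R_0=6$. Suppose that $\mathcal S_N$ has been constructed.

\emph{Changing direction.} Use readings accurate up to $2R_N$, taking their minimum in the labelled case. Call a step \emph{clear} if the reading is at least $R_N+1$. At a clear step $D_k\ge R_N$, so $\mathcal S_N$ can be restarted in a new direction. At any other step, some interceptor is within $R_N+2$. By \eqref{eq:SN}, two steps at which the same interceptor is this close are at most $(4R_N+4)/(1-w)$ apart. Hence a run of $\mathcal S_N(u)$ has at most
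\[
B_N=\lceil5(N+1)R_N/(1-w)\rceil
\]
steps that are not clear.

To \emph{run a leg} of integer length $\ell$ and direction $u$ means to use $\mathcal S_N(u)$ for $\ell$ steps and then continue until a clear step. This takes at most $\ell+B_N$ steps and ends within $B_N+R_N$ of the nominal endpoint. Suppose that the robot runs in succession the legs of a unit-speed polygon $\Gamma$ with at most $M$ legs. Each leg adds at most $B_N$ to the time lag and $B_N+R_N$ to the position error. Since $R_N\le B_N$,
\begin{equation}\label{eq:follow}
\|X_k-\Gamma(k)\|\le3MB_N\quad\text{for all }k .
\end{equation}
The robot is never ahead of the schedule of $\Gamma$, so $\Gamma$ may be generated online.

\emph{Adding an interceptor.} Put $\lambda=3MB_N+1$ and $R_{N+1}=(K+1)\lambda$. A virtual leader $\Gamma$ starts at $X_0$ and plays the strategy of Lemma~\ref{lem:one}, with lengths and times multiplied by $\lambda$. Every $\lambda$ steps it receives $\min(y_k/\lambda,K)$, where $y_k$ is the robot's reading. The robot runs the legs of $\Gamma$, using its readings truncated at $2R_N$. In the labelled case, the leader receives the reading of interceptor $N+1$, and the robot uses the other $N$ readings.

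We verify \eqref{eq:follow} by induction on $k$. Suppose that it holds through step $k$. By the choice of $\lambda$, the leader's readings so far are accurate up to $K$ in its own units. By Lemma~\ref{lem:one}, some interceptor has been at least $6\lambda$ from $\Gamma$ at all multiples of $\lambda$ so far. It has therefore been at least $4\lambda$ from $\Gamma$, and at least $3\lambda\ge2R_N$ from the robot, at all steps through $k$. So the robot's truncated readings through step $k$ are admissible for the game without that interceptor. The guarantees for $N$ interceptors now give $D_k\ge6$, and give \eqref{eq:follow} at step $k+1$.

Finally, the deviation from $X_0+ku$ is at most $K\lambda+\lambda=R_{N+1}$, and $R_{N+1}\le C_1(N+1)R_N$.
\end{proof}

\begin{theorem}\label{thm:safe}
Let $0<\mu<\sqrt3/2$ under nearest-range sensing, or $0<\mu<1$ under labelled sensing. There is a constant $C$, depending only on $\mu$, such that Problem~\ref{prob} is solvable for every $N\ge1$ with
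\[
H=C^NN!\,\max(\rho,r_s).
\]
Moreover, $|r(t)-d|<H$ for all large $t$, and $\liminf_{t\to\infty}\vartheta(t)/t\ge v_{\min}/(6d)$. The interceptor ranges are needed only at sampling instants. They may be truncated at $H$ and carry errors of up to $r_s$.
\end{theorem}

\begin{proof}
Choose $w\in(\mu,2\mu]$ below the relevant threshold, and put
\[
s=\mu/w,\quad \ell=14\max(\rho,r_s)/(1-s),\quad U=s\ell .
\]
Then $\ell\le2U$ and $U\ge14\max(\rho,r_s)$. By Lemma~\ref{lem:step}, the robot can make any displacement of length $U$ in arclength exactly $\ell$, with $|\omega|\le v_{\max}/\rho=\omega_{\max}$. Meanwhile an interceptor moves by at most $\mu\ell=wU$. With $U$ as the unit of length, this is the sampled game. Every instant is within arclength $U$ of a sample, so $D_k\ge6$ at all samples implies $D\ge4U>r_s$ at all times.

Put $G=2B_N+1$, and choose $C$ so that $H\ge10GU$. The robot first makes two perpendicular steps. The three values of $r$ locate the target in the dead-reckoned frame, and the interceptors are still at least $R_N$ units away. Consider the curve that goes radially from the current position to the circle $r=d$ and then follows it counterclockwise forever. Place waypoints $W_0,W_1,\dots$ on it at spacing $G$, starting at the current position.

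From a point within $G$ of $W_i$, the robot runs a leg toward $W_{i+1}$, with the distance rounded up to a positive integer. The leg takes at most $3G$ steps and ends within $1+B_N+R_N\le G$ of $W_{i+1}$. The procedure can thus be repeated forever, with $D_k\ge6$ throughout. During this leg the continuous path stays within $5G$ units, hence within $H/2$, of $W_i$. Together with Assumption~\ref{as:room}, this proves the claims on $r$.

On the circle, $\vartheta$ stays within $\pi/6$ of the angle of the current waypoint, since $d\ge H$. That angle grows by $GU/d$ per leg, and a leg has arclength at most $6GU$. The bound on $\vartheta(t)/t$ follows.
\end{proof}

\begin{remark}
The constant $\sqrt3/2$ marks the limit of the one-probe argument. For $w>\sqrt3/2$, a set of diameter $2w$ can contain three directions $120^\circ$ apart, and every straight escape can be intercepted from one of them. This does not show that $\sqrt3/2$ is critical, because longer maneuvers may reveal more, as in case (b) of Lemma~\ref{lem:one}.
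\end{remark}

\section{Analysis of Indistinguishable Range Signals}
We now show that, against two sufficiently fast but still slower interceptors, no maneuver reveals enough.

\begin{theorem}\label{thm:capture}
There are absolute constants $\mu_0<1$ and $T_*<\infty$ with the following property. Let $D_0>r_s\ge0$, and consider any deterministic controller under nearest-range sensing. It may know its own pose and the target's position, use an unlimited turn rate, and ignore the annulus. Then there is a closed-loop motion with two interceptors, satisfying $\|\dot p_j\|\le\mu_0v$ and $D(0)=D_0$, in which $D$ reaches $r_s$ by the time the robot has travelled $T_*D_0$.
\end{theorem}

The proof alternates two operations. In a \emph{round}, the nearer interceptor keeps its bearing ambiguous, while the farther one becomes able to appear in any direction. In an \emph{exchange}, they may swap roles, and the range can be forced down. Dots now denote derivatives with respect to $\tau$.

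\subsection{Tracks and Screens}
Let $h(\tau)\in\Sc$ be a measurable heading, and put $w=1-\eps$. A \emph{track} is an absolutely continuous relative position $q(\tau)$ with $\|\dot q+h\|\le w$ almost everywhere. Its direction is $n=q/\|q\|$. A \emph{screen} is a finite family of tracks with a common norm $a(\tau)$, called its radius. The tracks of a screen are alternative motions of \emph{one} interceptor that give the same range. A rule is \emph{causal} if its output up to time $\tau$ depends only on $h$ up to time $\tau$.

For a screen with current directions $\cP$, define
\[
f^-_\cP=\max_{n\in\cP}(-n\cdot h)-w,\qquad f^+_\cP=w-\max_{n\in\cP}n\cdot h .
\]
Then $f^-_\cP\le\eps$, $f^+_\cP\ge-\eps$ and $|f_\cP^\pm|\le2$. If $\dot a\in[f^-_\cP,f^+_\cP]$, then $|\dot a+n\cdot h|\le w$ for all $n\in\cP$. For two direction sets, \eqref{eq:par} gives
\begin{align}
f^+_\cP-f^-_\cQ&\ge\beta^2/4-2\eps &&\text{if all }\|n+e\|\ge\beta,\label{eq:split}\\
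f^-_\cP+f^-_\cQ&\le2\eps-\beta^2/4 &&\text{if all }\|n-e\|\ge\beta,\label{eq:squeeze}
\end{align}
where $n\in\cP$ and $e\in\cQ$. In particular, $[f^-_\cP,f^+_\cP]$ is nonempty if $\cP$ has margin $\beta$ and $\eps\le\beta^2/8$. A screen can then move in either of two ways.

\emph{Radial motion.} Choose $\dot a\in[f^-_\cP,f^+_\cP]$ and set
\[
\dot q=\dot a\,n-(h\cdot n^\perp)\,n^\perp .
\]
Then $\dot q+h=(\dot a+n\cdot h)n$, so each $q$ is a track. Its direction turns at rate at most $1/a$.

\emph{Parking.} Let $\dot a$ be the point of $[f^-_\cP,f^+_\cP]$ nearest to zero, and set
\[
\dot q=\dot a\,n-\operatorname{sat}(h\cdot n^\perp)\,n^\perp ,
\]
where $\operatorname{sat}$ clips to $[-3\sqrt\eps,3\sqrt\eps]$. Without clipping this is radial motion. With clipping,
\[
\|\dot q+h\|^2\le(\dot a+n\cdot h)^2+(h\cdot n^\perp)^2-9\eps\le1-6\eps\le w^2 .
\]
So each $q$ is again a track, and
\begin{equation}\label{eq:park}
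|\dot a|\le\eps,\qquad\|\dot q\|\le4\sqrt\eps .
\end{equation}
All screen equations used below are measurable in $\tau$ and locally Lipschitz in the positions. Their solutions are therefore unique and causal.

\subsection{Repositioning the Hidden Interceptor}
A nearly equally fast interceptor can move slowly, relative to the robot, in any direction with a sufficient backward component. The next lemma, proved in the Appendix, provides routes made of such directions.

\begin{lemma}\label{lem:poly}
For $0<\eta\le1/10$ and $A\ge3$ there are $c>0$ and $\ell<\infty$ with the following property. Let $u\in\Sc$, $1/3\le\|z\|\le2$, $\|F\|\le A$ and $F\cdot u\ge1.1\|z\|$. Then some polygon from $F$ to $z$ has length at most $\ell$, stays at norm greater than $(1-\eta/4)\|z\|$, and has $g\cdot u\le-c$ for each unit edge direction $g$.
\end{lemma}

\begin{lemma}[Round]\label{lem:round}
Let $0<\delta\le1/100$, $0<\beta\le1$ and $0<\eta\le1/10$. There are $T,\eps_0>0$, depending only on these numbers, such that the following holds for $\eps\le\eps_0$. Let $\cP$ be $\delta$-dense with margin $\beta$, let $\cQ$ be $1/2$-dense, and let $1+\eta\le b\le2$. For every $h$ there is a screen that starts at a subset of $\cP$ with $a(0)=1$ and runs for a time at most $T$. Its radius, stopping time and final directions are determined causally. Moreover:
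\begin{enumerate}[label=(\alph*),leftmargin=*]
\item its final radius $\bar a$ lies in $[1/3,1+\eta]$, and its final directions are $21\sqrt\delta$-dense with margin $\delta\beta/8$;
\item every $z$ with $\|z\|=(1+\eta)\bar a$ is the final point of a track that starts in $b\cQ$ and satisfies $\|q\|>a$ throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Constants.} Put $\sigma=\delta^2\beta/50$ and $\lambda=\sigma\delta/4$. Take $c,\ell$ from Lemma~\ref{lem:poly} with $A=2+20/\sigma$, adjusted so that $c\le\sigma/4$ and $\ell\ge20/\sigma$. Put
\[
\phi=\frac c2,\quad L=\frac\ell\phi,\quad\Lambda=L\Big\lceil\frac7\phi\Big\rceil,\quad T=3\Lambda+\frac1{2\lambda}.
\]
None of these depends on $\eps$, so $\sqrt\eps\,T$ may be assumed as small as needed.

Call $u\in\Sc$ a \emph{mode} of a set of times if $\|h-u\|\le\phi$ on a subset of measure at least $L$. Every set of measure $\Lambda$ has a mode. Indeed, divide $\Sc$ into $\lceil7/\phi\rceil$ fixed equal arcs, and take the midpoint of the first arc in which $h$ spends time at least $L$.

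\emph{The rule.} Start with one track at each point of $\cP$, and proceed in three periods.
\begin{enumerate}[label=\Roman*.,leftmargin=*]
\item Park for time $\Lambda$. Let $u$ be the mode of this period. From the end of this period onward, discard a track as soon as $|n\cdot u^\perp|\le\delta$.
\item \emph{Shrink}, as defined below, whenever $\|h-u\|\le\sigma$. Park otherwise. Stop when the time spent shrinking reaches $1/(2\lambda)$ (Case A), or when the time spent parking in this period reaches $\Lambda$ (Case B).
\item Park for time $\Lambda$. Let $u_3$ be the mode of this period.
\end{enumerate}
The screen in the statement consists of the tracks that are never discarded. To shrink, each remaining track uses $\dot q=\kappa g$, where
\[
g=-\operatorname{sgn}(n\cdot u^\perp)\,u^\perp-3\sigma u,\qquad\kappa=\lambda/|n\cdot g| .
\]
Since $-2\le n\cdot g\le-\delta/2$, all these tracks have $\dot a=-\lambda$, and $\lambda/2\le\kappa\le2\lambda/\delta=\sigma/2$. Also $\|g\|^2\le2$ and $h\cdot g\le-3\sigma+\sqrt2\sigma\le-\sigma$. Hence, for small $\eps$,
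\[
\|\dot q+h\|^2\le1-2\kappa\sigma+2\kappa^2\le1-\lambda\sigma/2\le w^2 .
\]

\emph{Proof of (a).} The following estimates hold as long as the rule is defined. They show that tracks remain and that their margin stays at least $\delta\beta/8$. For $\eps<(\delta\beta/8)^2/8$, the rule is therefore defined to the end.

By \eqref{eq:park}, $1/2-\eps T\le a\le1+\eps T$, and $a$ increases by at most $\eps T$ over any interval. The coordinate $q\cdot u$ of a track changes in total by at most
\begin{equation}\label{eq:drift}
3\sigma\cdot\frac{2\lambda}\delta\cdot\frac1{2\lambda}+4\sqrt\eps\,T\le\frac{\delta\beta}8 .
\end{equation}

In Period I the directions move by at most $\min(\delta/2,\beta/4)$, so the margin is at least $\beta/2$. Afterwards, no remaining track crosses the axis $\mathbb Ru$. Two remaining tracks on the same side of the axis have $\|n_1+n_2\|\ge2\delta$. For two on opposite sides, with initial directions $e_1,e_2$, the points $e_1$ and $-e_2$ lie on one arc of $\{e\in\Sc:|e\cdot u^\perp|\ge\delta/2\}$. They are at least $\beta$ apart, so $|(e_1+e_2)\cdot u|\ge\delta\beta/2$. By \eqref{eq:drift}, $|(q_1+q_2)\cdot u|\ge\delta\beta/4$. As $a\le2$, the margin is at least $\delta\beta/8$.

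For density, fix a time, with current radius $a\in[1/3,1+\delta]$. Let $y\in\Sc$ satisfy $|y\cdot u|\le1-20\delta$. Let $e_0\in\Sc$ be on the same side of the axis as $y$, with $e_0\cdot u=a\,y\cdot u$. Choose $e\in\cP$ within $\delta$ of $e_0$. It lies on the same side, because $|e_0\cdot u^\perp|\ge\sqrt{19\delta}$. By \eqref{eq:drift}, its track satisfies $|q\cdot u-a\,y\cdot u|\le2\delta$. All earlier radii are at least $a-\delta$, so up to the fixed time
\[
|n\cdot u|\le\frac{a(1-20\delta)+2\delta}{a-\delta}\le1-11\delta .
\]
This track has thus neither changed sides nor been discarded. At the fixed time, $|n\cdot u-y\cdot u|\le6\delta$. Now $|\arccos s_1-\arccos s_2|\le3\sqrt{|s_1-s_2|}$. Every unit vector is therefore within $3\sqrt{20\delta}+3\sqrt{6\delta}\le21\sqrt\delta$ of a remaining direction.

\emph{Proof of (b).} This track does not affect the radius, so it may depend on $h$ over the whole round. We first plan a route.

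In Case A, $\bar a\le0.51$. Start at $F\in b\cQ$ with $F\cdot u_3\ge7/8\ge1.1\|z\|$, which exists by density. Rest there during Periods I and II. In Period III, follow the polygon of Lemma~\ref{lem:poly} for $u_3$ from $F$ to $z$.

In Case B, the parking times of Period II have a mode $u_2$, and $\|u_2-u\|\ge\sigma-\phi\ge\sigma/2$. The vector $g_0=(u_2-u)/\|u_2-u\|$ satisfies
\[
g_0\cdot u\le-\sigma/4,\qquad g_0\cdot u_2\ge\sigma/4 .
\]
Start at $F_0\in b\cQ$ with $F_0\cdot g_0\ge0$. In Period I, go straight to $F=F_0+(20/\sigma)g_0$. The norm increases on the way, $\|F\|\le A$, and $F\cdot u_2\ge3$. In Period II, follow the polygon for $u_2$ from $F$ to $2u_3$. In Period III, follow the polygon for $u_3$ from $2u_3$ to $z$.

In each period, advance along the route at speed $\phi$ when $h$ is within $\phi$ of the mode used for that period. Rest at all other times, and also once that period's part is complete. There is enough time, since $\phi L=\ell$. Call this motion $\tilde q$. It satisfies $\|\tilde q\|\ge a+\eta/8$ throughout, because $(1-\eta/4)(1+\eta)\bar a\ge\bar a+\eta/6$ and $\eps T$ is small.

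Let $J$ be the set of times at which $\tilde q$ moves. The last polygon has length at least $1/30$, so $|J|\ge1$. On $J$, the edge direction $g$ satisfies $g\cdot h\le-c+\phi=-\phi$, and hence $\|\dot{\tilde q}+h\|^2\le1-\phi^2$. Off $J$, $\|\dot{\tilde q}+h\|=1$.

It remains to lower the speed to $w$. Let $Y=\int(\dot{\tilde q}+h)\,d\tau$ over the round, so that $\|Y\|\le T$. Starting at the same point as $\tilde q$, define $q$ by
\[
\dot q+h=w(\dot{\tilde q}+h)+\eps\,Y\,\mathbf 1_J/|J| .
\]
Then $q$ also ends at $z$, and $\|q-\tilde q\|\le2\eps T<\eta/8$. Off $J$ we have $\|\dot q+h\|=w$. On $J$ we have $\|\dot q+h\|\le w(1-\phi^2/2)+\eps T\le w$. So $q$ is the required track.
\end{proof}

\subsection{Exchanging the Roles}
The robot may prevent all shrinking during a round. It cannot, however, flee directly from two screens at once.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $m\ge3$ be odd, and let $\cP$ have at most $m$ points and margin $\beta$. Put $\gamma=\frac12\min(\beta,m^{-2})$, and let $2\eps\le\eta\le\gamma^3/200$. There is a regular $m$-gon $\cG\subset\Sc$, determined by $\cP$, with the following property. Two screens starting at $\cP$ and $(1+\eta)\cG$ can be moved causally, for a time at most $\gamma/4$, so that each direction moves by at most $\gamma/2$, both margins remain at least $\gamma$, and the final ratio of the radii lies in $[1+\eta,2]$. We may also prescribe either one of the following:
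\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the smaller final radius is at most $1+\eta-\gamma^3/128$;
\item the smaller final radius belongs to the screen from $\cG$, and is at most $1+2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rotations of a regular $m$-gon form a circle of length $2\pi/m$. At most $2m$ of them place a vertex in $\cP\cup-\cP$. The midpoint of a largest gap gives $\|n\pm e\|\ge m^{-2}$ for all $n\in\cP$ and $e\in\cG$. Since $m$ is odd, $\cG$ has margin $2/m$.

Use radial motion for both screens. During a time $\gamma/4$, each radius changes by at most $\gamma/2$. The radii thus stay in $[1/2,3/2]$ with ratio at most $2$, and each direction moves by at most $\gamma/2$. Both margins and all the quantities $\|n\pm e\|$ remain at least $\gamma$.

By \eqref{eq:squeeze}, if both screens use their rate $f^-$, the sum of the radii decreases at rate at least $\gamma^2/8$. Call this \emph{squeezing}. By \eqref{eq:split}, if one uses $f^+$ and the other uses $f^-$, the radius of the first minus that of the second increases at rate at least $\gamma^2/8$. Call this \emph{splitting}.

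For (a), squeeze for time $\gamma/8$. The smaller radius is then at most $1+\eta/2-\gamma^3/128$. Next split, with a screen of smaller radius using $f^-$, until the ratio is at least $1+\eta$. For (b), split at once, with the screen from $\cG$ using $f^-$, until the other radius is $1+\eta$ times its own. In both cases, splitting lasts at most $20\eta/\gamma^2\le\gamma/8$. During it, the radius using $f^-$ grows by at most $\eps\le\eta/2$.
\end{proof}

\subsection{Capture in Finite Time}
\begin{proof}[Proof of Theorem~\ref{thm:capture}]
\emph{One cycle.} Put $\delta_0=10^{-12}$ and $\delta_1=10^{-4}$, and fix an odd $m\ge4/\delta_0$. Between operations, each interceptor has a set of at most $m$ candidate relative positions with a common norm. Call the state \emph{standard} if
\begin{itemize}[leftmargin=*]
\item the nearer set has $\delta_0$-dense directions with margin $1/m$;
\item the farther set has $1/2$-dense directions;
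\item the ratio of the radii lies in $[1+\eta,2]$.
\end{itemize}
Two regular $m$-gons of radii $D_0$ and $(1+\eta)D_0$ form a standard state. Lemmas~\ref{lem:round} and~\ref{lem:exchange} apply at any radius, by scaling length and time together. From a standard state, perform four operations.
\begin{enumerate}[leftmargin=*]
\item A round with $(\delta,\beta)=(\delta_0,1/m)$. The nearer directions become $\delta_1/2$-dense, with margin $\beta_1=\delta_0/(8m)$. By Lemma~\ref{lem:round}(b), the other interceptor can be assigned the polygon needed next.
\item An exchange of type (a), with $\gamma_1=\frac12\min(\beta_1,m^{-2})$. Both direction sets are then $\delta_1$-dense with margin $\gamma_1$, so it does not matter which is nearer.
\item A round with $(\delta,\beta)=(\delta_1,\gamma_1)$. The nearer directions become $1/4$-dense, with margin $\beta_2=\delta_1\gamma_1/8$.
\item An exchange of type (b), with $\gamma_2=\frac12\min(\beta_2,m^{-2})$. The nearer directions are now those of a regular $m$-gon, each moved by at most $1/(4m^2)$. The farther directions are $1/2$-dense. The state is standard again.
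\end{enumerate}
The cycle multiplies the smaller radius by at most
\[
(1+\eta)^2(1+2\eta)(1+\eta-\gamma_1^3/128).
\]
The numbers $\gamma_1,\gamma_2$ do not depend on $\eta$ or $\eps$. Fix $\eta\le\min(\gamma_1,\gamma_2)^3/200$ so small that this factor is below one. Then fix $\eps>0$ small enough for all four operations. These are absolute constants.

\emph{The signal.} Repeat the cycle. Let $D(\tau)$ be the screen radius during rounds and the smaller radius during exchanges. This defines a causal map from $h$ to a $2$-Lipschitz signal. A cycle lasts at most a constant times its initial radius, and these radii decrease geometrically. Hence $D$ reaches zero at a time $\tau_*\le T_*D_0$, where $T_*$ is absolute. Put $D=0$ afterwards.

\emph{Two tracks produce the signal.} Fix $h$. Each operation imposes a separate requirement on each interceptor. Its norm must equal the radius of its own screen, or must be at least $D$ if it is the farther one in a round. Every candidate at the end of an operation is reached from a candidate at the start by a track meeting this requirement.

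Choose one candidate for each interceptor at the end of cycle $k$, and trace both backward. This gives tracks with $\min(\|q_1\|,\|q_2\|)=D$ on the first $k$ cycles. They are $2$-Lipschitz and start in a fixed finite set. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $[0,\tau_*)$ as $k\to\infty$. The limits are tracks, because the condition that $q+\int h$ is $w$-Lipschitz is closed. They extend continuously to $\tau_*$, with
\begin{equation}\label{eq:real}
\min(\|q_1(\tau)\|,\|q_2(\tau)\|)=D(\tau),\qquad0\le\tau\le\tau_* .
\end{equation}

\emph{Closing the loop.} Fix the initial pose and the target. The controller is then a nonanticipative map from the signal $D$ to the true heading $\bar h=[\cos\theta,\sin\theta]^\top$, which is continuous as long as $D>r_s$. We drive the signal rule with a piecewise constant approximation $h$ of $\bar h$.

Put $\tau_0=0$. Given $h$ on $[0,\tau_i)$, extend it by the constant $\bar h(\tau_i)$, and compute the signal and the controller's response. Let $\tau_{i+1}$ be the first later time with $\|\bar h-h\|=\eps/2$. Stop if $D$ reaches $r_s$ no later than that time. Both maps are nonanticipative, so later extensions do not alter the past.

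If this recursion never stops, then $\tau_i$ increases to some $\tau_\infty\le T_*D_0$. The response to the limiting signal is not continuous at $\tau_\infty$, which forces $D(\tau_\infty)=r_s$. In either case, $D$ reaches $r_s$ by time $T_*D_0$, with $\|\bar h-h\|\le\eps/2$ until then.

Extend $h$ arbitrarily, take the tracks in \eqref{eq:real}, and put $p_j=x+q_j$. Until $D$ reaches $r_s$,
\[
\|\dot p_j\|=\|\bar h+\dot q_j\|\le w+\eps/2=1-\eps/2=:\mu_0 .
\]
By \eqref{eq:real}, these interceptors generate exactly the signal to which the controller responded. They therefore form a closed-loop motion with the robot. Returning to the time $t$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
For deterministic controllers, the critical speed ratio under labelled sensing is $1$ for every $N$. Under nearest-range sensing, the critical ratios $\mu_N^*$ satisfy
\[
\mu_1^*=1,\qquad \sqrt3/2\le\mu_N^*\le\mu_0<1\quad(N\ge2).
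\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:safe} gives the lower bounds. For $\mu>1$, one interceptor captures the robot by heading straight at it. For $N\ge2$, apply Theorem~\ref{thm:capture} with any $D_0>\max(H,r_s)$, and let the additional interceptors coincide with the first.
\end{proof}

\begin{remark}
Case (b) of Lemma~\ref{lem:one} explains the role of the second interceptor. Under repeated probing, the possible positions of a single interceptor cannot surround the robot again once they have ceased to do so. The farther of two interceptors is not constrained by the probes, and Lemma~\ref{lem:round}(b) lets it restore the ambiguity.
\end{remark}

\begin{remark}
Theorem~\ref{thm:capture} concerns worst-case guarantees. The two paths, including their initial bearings, depend on the controller. The theorem does not exclude a randomized controller that succeeds with high probability.
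\end{remark}

\section{Conclusion and Future Remarks}
A speed advantage does not by itself make deterministic range-only circumnavigation of a defended target safe. Given enough room and exact dead reckoning, any advantage suffices against one interceptor, or against many whose ranges are labelled. With only the nearest range, any number of interceptors can be avoided below the ratio $\sqrt3/2$, whereas two can force capture at a ratio strictly below one.

The exact value of $\mu_N^*$ for $N\ge2$ is not determined here. The constant $\mu_0$ produced by the proof is extremely close to one and has not been evaluated. The room $H$ in Theorem~\ref{thm:safe} is very large and has not been optimized, so that theorem establishes feasibility and is not a tuned design. Narrowing the interval in Corollary~\ref{cor}, and deciding whether $\mu_N^*$ depends on $N\ge2$, are the main open questions.

\appendix

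\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since $U>2\rho$, the point lies outside the left turning circle of radius $\rho$. Follow this circle until the heading points at the point, and then go straight to it. The length used is at most $2\pi\rho+U+\rho$. As $4\pi+1<14$, at least $2\pi\rho$ remains. Spend the remainder on one full circle tangent to the path at its endpoint. Its radius is at least $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By rotation we may fix $u$. For a given pair $(F,z)$, go straight from $F$ to $\|z\|u$. This edge strictly decreases the $u$-coordinate and stays at norm at least $\|z\|$. If $z\ne\|z\|u$, continue along a polygon inscribed in a shortest arc from $\|z\|u$ to $z$ on the circle of radius $\|z\|$. Every edge strictly decreases the $u$-coordinate. If the edges are short, the norm stays above $(1-\eta/4)\|z\|$.

These inequalities are strict. Keeping the interior vertices fixed and moving the endpoints, we obtain valid polygons, with common constants $c$ and $\ell$, for all pairs near $(F,z)$. The set of admissible pairs is compact, so finitely many such neighborhoods cover it. Take the smallest $c$ and the largest $\ell$.
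\end{proof}

\end{document}
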